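\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\den}{den}

\begin{document}

\title{Translating oblique rules into propositional rules by additional layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rule extracted from a neural network is oblique if it uses arbitrary linear inequalities, and propositional if they are all axis-parallel. Wurm asked whether additional layers can efficiently turn the first kind into the second. We answer this for exact translations, in which layers with rational weights are put before and after the network and depend on the rules only.

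In general the answer is no: there is a rule made of $nk$ linear equations in $n$ input variables and one output inequality whose translations need $\Omega(k^n)$ bits, at any depth. The obstruction is arithmetic, and there is no other. We attach to every set of non-trivial rules a set of primes, whose cardinality determines the size of the smallest translation up to a factor polynomial in the size of the rules. In particular, input conditions that are everywhere full-dimensional can be translated in polynomial time by five hidden ReLU layers, while affine layers need exponential size already for a polytope. We also show that, if size is unrestricted, translating $r$ rules about $m\geq2$ outputs takes $\Theta(m+rm/\log m)$ output nodes in the worst case.
\end{abstract}

\section{Introduction}

Rule extraction tries to explain a neural network $N$ by statements $\varphi(x)\Rightarrow\psi(N(x))$ that hold for all inputs $x$, see \cite{andrews} for a survey. Propositional rules compare single coordinates with constants and are the easiest to read. Oblique rules may use any linear inequality, which suits the geometry of ReLU networks better. It is natural to hope that a few extra layers can absorb the difference.

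Wurm \cite{wurm} showed that checking rules of either type on ReLU networks is co-NP-complete. The second open question of that paper asks whether linear conditions can efficiently be made axis-parallel, whether linear or semi-linear additional layers can do this, and under which conditions oblique rules reduce to propositional ones in this way. If new nodes may carry the input around the network, so that $\varphi$ can be moved into the conclusion, there is an easy positive answer, which we recall in Section~\ref{sec:prelim}. We study the case in which the conditions themselves are transformed. Here $N$ is replaced by $U\circ N\circ T$, where the layers $T$ and $U$ depend only on the rules and have to work for every $N$. We call this a translation.

Constructions of this kind are in use. Output properties are commonly compiled into final layers \cite{bunel}. Shriver et al.\ \cite{shriver} attach a prefix and a suffix to a network after expanding the property into disjunctive normal form, and Frerix et al.\ \cite{frerix} parametrize a polyhedral cone by a layer that lists its extreme rays. Both expansions can be exponential. We know of no earlier result that says when such a cost is necessary.

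Our first group of results concerns the size of a translation. Without any complexity assumption, we show that it can be exponential, and that essentially as many bits can be needed as the hyperplanes of the rule have intersection points. The lower bound counts certain primes that belong to the conditional parts. We then prove an upper bound that matches this count for \emph{every} set of non-trivial rules, up to a polynomial factor. So a family of such rules has translations of polynomial size if and only if it has polynomially many primes. Our second result concerns the conclusion parts. They can always be translated in polynomial size, but a continuous $U$ may need many output nodes, and we determine the worst case up to a constant factor.

Several ideas come from elsewhere. Counting primes is how Alekseev \cite{alekseev}, building on \cite{aght}, bounds the bit size of algebraic refutations of the binary value principle, and our hard rule is modelled on that principle. That integer points in affine hulls govern the images of piecewise linear maps with integer coefficients is known, as a qualitative fact, from the theory of lattice-ordered groups and \L ukasiewicz logic \cite{cabrer,cabrermundici,jerabek}. Our bound on output nodes has the form of the bound of Rivest and Shamir \cite{rivest} for write-once memories. Their counting argument adapts to our setting, but the upper bound needs a code with a stronger property.

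Section~\ref{sec:prelim} defines translations and the primes of a rule. Section~\ref{sec:cond} contains the bounds on size, and Section~\ref{sec:concl} those on output nodes. We close with some open problems.

\section{Preliminaries and Definitions}\label{sec:prelim}

A \emph{ReLU-net} is a layered feedforward network with rational weights and biases, whose hidden nodes use $\ReLU(t)=\max\{0,t\}$ and whose output nodes use the identity. It is \emph{affine} if it has no hidden layer. The functions computed by ReLU-nets are closed under composition, rational linear combinations, minima and maxima. The following notions are those of \cite{wurm}.

\begin{definition}
An \emph{oblique condition} $\varphi$ on $\R^n$ is a Boolean formula in inequalities $\ell(x)\geq0$, where the $\ell$ are rational affine forms. Its set of solutions is $S_\varphi$. It is \emph{propositional} if all inequalities have the form $x_i\leq\theta$ or $x_i\geq\theta$, and the numbers $\theta$ are then its \emph{thresholds}.

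A \emph{rule} $\varphi\Rightarrow\psi$ has a conditional part $\varphi$ on $\R^n$ and a conclusion part $\psi$ on $\R^m$. It \emph{applies} to $N:\R^n\to\R^m$ if $N(S_\varphi)\subseteq S_\psi$. We call it \emph{non-trivial} if each of $\varphi$, $\psi$ and $\neg\psi$ is satisfiable.
\end{definition}

The \emph{size} of an object is the length of its binary encoding, with rational numbers written as fractions. A rule has size at least $n+m$. Our upper bounds only use that a condition can be evaluated in polynomial time from the signs of its forms, so they also hold for the MofN rules of \cite{wurm}.

\begin{definition}\label{def:trans}
A \emph{translation} of a finite set $R$ of oblique rules consists of ReLU-nets $T:\R^{n'}\to\R^n$ and $U:\R^m\to\R^{m'}$ and, for each rule $\varphi\Rightarrow\psi$ in $R$, a propositional rule $\varphi'\Rightarrow\psi'$ with the following property: for every ReLU-net $N:\R^n\to\R^m$, the rule $\varphi\Rightarrow\psi$ applies to $N$ if and only if $\varphi'\Rightarrow\psi'$ applies to $U\circ N\circ T$. Its size is the total size of $T$, $U$ and the new rules.
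\end{definition}

It matters that the new layers come before and after $N$. Otherwise one can pass the forms of $\varphi$ alongside $N$ to the output layer, compute the forms of $\psi$ there as well, and take the implication between the two resulting sign conditions as the conclusion. This reduces the verification of oblique rules to that of propositional rules in polynomial time. Our lower bounds concern translations and do not separate these decision problems.

The equalities
\begin{equation}\label{eq:exact}
T(S_{\varphi'})=S_\varphi,\qquad U^{-1}(S_{\psi'})=S_\psi
\end{equation}
clearly suffice for a translation. They are also almost necessary.

\begin{lemma}\label{lem:nec}
In a translation of a non-trivial rule $\varphi\Rightarrow\psi$ the following hold, even if $T$ and $U$ may be arbitrary maps and the new thresholds may be real:

a) $\psi(y)\Leftrightarrow\psi'(U(y))$ for all $y\in\Q^m$.

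b) $T(S_{\varphi'})$ and $S_\varphi$ have the same closure.
\end{lemma}

\begin{proof}
a) Choose rational points $y_0\in S_\psi$ and $y_1\notin S_\psi$. The constant net $y_1$ violates the rule, so $\varphi'$ is satisfiable. Now apply Definition~\ref{def:trans} to the constant net $y$.

b) Suppose that a point $x$ of one of the two sets is not in the closure of the other. A bump on a small rational cube around $x$ gives a ReLU-net $\beta$ that is $1$ at $x$ and vanishes on the other set. By a), the net $N=y_0+\beta\cdot(y_1-y_0)$ makes exactly one of the two rules fail, a contradiction.
\end{proof}

Given finitely many affine forms, a \emph{cell} is the non-empty set of all points at which they have prescribed signs in $\{-,0,+\}$. A cell $F$ is convex and open in its affine hull $\aff F$. Its closure $\overline F$ is obtained by weakening the strict inequalities. It is a union of cells, the \emph{faces} of $F$, and all of them except $F$ have smaller dimension. The cells of a propositional condition are \emph{boxes}, that is, products of open intervals and single thresholds.

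The set $S_\varphi$ is a union of cells of the forms in $\varphi$. Such a cell is \emph{maximal} if it is not a face of another cell in $S_\varphi$. Every cell in $S_\varphi$ is a face of a maximal one.

\begin{definition}
An affine subspace $L$ is a \emph{flat} of $\varphi$ if $S_\varphi\cap O=L\cap O\neq\emptyset$ for some open $O\subseteq\R^n$. Its \emph{denominator} $\den(L)$ is the least positive integer $q$ for which $L$ meets $\frac1q\Z^n$. For a set $R$ of rules, $P(R)$ is the set of primes that divide the denominator of a flat of some conditional part.
\end{definition}

The next lemma shows in particular that $\den(L)$ exists and that $P(R)$ is finite.

\begin{lemma}\label{lem:flats}
a) The flats of $\varphi$ are the affine hulls of its maximal cells.

b) If a flat $L$ meets $\frac1q\Z^n$, then $\den(L)$ divides $q$.
\end{lemma}

\begin{proof}
a) A point of a maximal cell $G$ is in the closure of no other cell in $S_\varphi$, so near it $S_\varphi$ coincides with $\aff G$. Conversely, let $S_\varphi\cap O=L\cap O\neq\emptyset$. The union of the maximal cells is dense in $S_\varphi$, so one of them, $G$, meets $O$. Near a point of $G\cap O$ the set $S_\varphi$ coincides with both $L$ and $\aff G$, hence these are equal.

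b) Let $z/q$ and $z'/q'$ lie in $L$, with $z,z'\in\Z^n$, and write $g=\gcd(q,q')=\alpha q+\alpha'q'$ with integers $\alpha,\alpha'$. Then $(\alpha z+\alpha'z')/g$ is an affine combination of the two points and lies in $L$. For $q'=\den(L)$, minimality gives $g=q'$.
\end{proof}

\begin{example}\label{ex:segment}
The condition $x_1=x_2\land x_1+2x_2=1$ defines the point $(\frac13,\frac13)$ and contributes the prime $3$. The segment from the origin to this point contributes no prime, because its only flat contains the origin. Accordingly, it is the image of $[0,1]$ under a net with integer weights, both of whose outputs are $\min\{u,\ReLU(1-2u)\}$. The value $\frac13$ is reached at a breakpoint and is never written down.
\end{example}

\section{Translation of conditional parts}\label{sec:cond}

We first show that breakpoints cannot replace the primes of a flat.

\begin{theorem}\label{thm:lower}
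Every translation of a set $R$ of non-trivial oblique rules has size at least $\sum_{p\in P(R)}\log_2p$.

This remains true if $T$ may use any continuous activations with finitely many polynomial pieces, provided their coefficients are rational and count towards the size.
\end{theorem}

\begin{proof}
Let $M$ be the product of the denominators of all weights, biases and activation coefficients of $T$ and of all thresholds in the new rules. The size is at least $\log_2M$, so it suffices to show that every $p\in P(R)$ divides $M$.

Let $L$ be a flat of a conditional part $\varphi$, and let $O$ be open with $S_\varphi\cap O=L\cap O\neq\emptyset$. Then $\overline{S_\varphi}\cap O=L\cap O$ as well. By Lemma~\ref{lem:nec}, some box $B\subseteq S_{\varphi'}$ has a non-empty intersection $B_0$ with $T^{-1}(O)$, and $T(B_0)\subseteq L$. Since $T$ is continuous, $B_0$ is open in $\aff B$.

Fixing one piece of the activation at each node turns $T$ into a polynomial map with coefficients in $\Z[1/M]$. There are finitely many such maps $T_j$, and at every point $T$ agrees with one of them. Hence the algebraic sets $\{u\in\aff B\mid T_j(u)\in L\}$ cover $B_0$. Finitely many proper algebraic subsets of an affine space cannot cover a non-empty open subset, so $T_j(\aff B)\subseteq L$ for some $j$.

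Let $u$ be the point of $\aff B$ whose free coordinates are zero. Its other coordinates are thresholds, so $T_j(u)$ is a point of $L$ with coordinates in $\Z[1/M]$. By Lemma~\ref{lem:flats}, $\den(L)$ divides a power of $M$.
\end{proof}

A short rule can have very many primes. For $n,k\geq2$ take the $n$ variables $t,x_1,\dots,x_{n-1}$, put $x_0=0$ and $x_n=1$, and define
\[
\varphi_{n,k}=\bigwedge_{j=1}^{n}\ \bigvee_{b=0}^{k-1}\ \bigl(x_j=kx_{j-1}+bt\bigr).
\]

\begin{theorem}\label{thm:hard}
a) Every translation of $\varphi_{n,k}\Rightarrow(y_1\leq0)$ has size $\Omega(k^n)$, with an absolute implied constant.

b) Let $k=2$ and allow arbitrary real weights, biases and thresholds in the translation. If $T$ has $d$ hidden layers, its input layer and each hidden layer have at most $w$ nodes, and $\varphi'$ has at most $w$ thresholds, then $(w+1)^{d+2}=\Omega(2^n/n^2)$.
\end{theorem}

\begin{proof}
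a) Choose the equation with $b=b_j$ in the $j$-th disjunction. Then each $x_j$ is a fixed integer multiple of $t$, and the last equation reads $qt=1$ with $q=\sum_jb_jk^{n-j}$. So the solution set is finite, with one point for each $q\in\{1,\dots,k^n-1\}$, and this point is a flat with denominator $q$. The primes of the rule are therefore all primes below $k^n$. Theorem~\ref{thm:lower} and Chebyshev's estimate $\sum_{p<X}\log p=\Omega(X)$, see \cite{hardy}, give the claim.

b) We expand the output along paths, as Krishnan and Mossel \cite{krishnan} do for their depth lower bounds. Make a list of real numbers as follows. For every path from an input node to the output node $t$ and every threshold, take the product of the threshold and the weights on the path. For every path to that output node from a non-input node, including the path of length zero, take the product of the bias of its first node and its weights. The list has $K\leq w^{d+2}+\sum_{i=0}^dw^i\leq(w+1)^{d+2}$ entries.

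By Lemma~\ref{lem:nec}, $T(S_{\varphi'})$ is the finite set from a). Thus $T$ is constant on each box in $S_{\varphi'}$, and for every prime $p<2^n$ there is a box $B$ on which the output $t$ equals $1/p$. As in the proof of Theorem~\ref{thm:lower}, the affine function belonging to some activation pattern equals $1/p$ on all of $\aff B$. Evaluating it where the free coordinates vanish writes $1/p$ as the sum of a sublist.

Let $\nu=\Omega(2^n/n)$ be the number of these primes. Their reciprocals have $2^\nu$ different subset sums, since the reduced denominator of such a sum is the product of the primes used. Each sum is a combination of the list entries with coefficients in $\{0,\dots,\nu\}$. Hence $2^\nu\leq(\nu+1)^K\leq2^{nK}$, and $K\geq\nu/n$.
\end{proof}

So at constant depth even numbers of unlimited precision do not help. If only linear transformations are allowed, there is a second obstruction, which already occurs for rules without primes.

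\begin{proposition}\label{prop:affine}
Let $\varphi$ define the Klee--Minty cube \cite{klee}
\[
0\leq x_1\leq1,\quad \tfrac13x_{j-1}\leq x_j\leq1-\tfrac13x_{j-1}\quad(2\leq j\leq n).
\]
Every translation of $\varphi\Rightarrow(y_1\leq0)$ with affine $T$ has $n'\geq2^{n-1}$.
\end{proposition}

\begin{proof}
Making one of the two inequalities tight for each $j\geq2$ gives an edge of the polytope $S_\varphi$, parametrized by $x_1$. The directions of these edges are the $2^{n-1}$ pairwise non-parallel vectors $(1,\pm3^{-1},\dots,\pm3^{1-n})$.

Affine images of closed polyhedra are closed, so Lemma~\ref{lem:nec} gives $T(\overline{S_{\varphi'}})=S_\varphi$. Let $E$ be one of the edges. As $\overline{S_{\varphi'}}$ is a finite union of boxes, the image of one box $B$ contains two points of $E$. This image is a relatively open convex subset of the polytope that meets the face $E$, so it is contained in $E$. Hence the column of the matrix of $T$ that belongs to some free coordinate of $B$ is non-zero and parallel to $E$. Different directions need different columns.
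\end{proof}

We now show that for ReLU layers the primes are the only obstruction. The propositional condition guesses, in binary, a small polyhedron inside $S_\varphi$, and $T$ sweeps it out. The difficulty is that the corners of these polyhedra may involve exponentially many primes outside $P(R)$, and that they may or may not belong to $S_\varphi$. As in Example~\ref{ex:segment}, we reach them at breakpoints.

\begin{theorem}\label{thm:upper}
Every set $R$ of oblique rules of total size $s$ has a translation of size $(1+|P(R)|)\cdot s^{O(1)}$ that satisfies \eqref{eq:exact} for each rule. In it, $T$ has five hidden layers and $U$ is affine. It can be computed in polynomial time from $R$ and the list $P(R)$.
\end{theorem}

\begin{proof}
Let $U$ output the values of all forms in the conclusion parts, and obtain $\psi'$ from $\psi$ by replacing each form with its coordinate. It remains to treat a conditional part $\varphi$.

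Call an object \emph{short} if its size is $s^{O(1)}$. We use two standard facts. First, the closure of a cell is the sum of the convex hull of finitely many short rational points and the cone of finitely many short integer vectors \cite[Theorem 10.2]{schrijver}. Consequently every cell contains a short rational point, and the direction space of its affine hull has a basis of short integer vectors. Second, a system of rational linear equations with an integer solution has one of size polynomial in the size of the system \cite[Corollary 5.2b]{schrijver}.

\emph{Step 1: A point with permitted denominators in each maximal cell.}
Let $G$ be a maximal cell, $L=\aff G$, and $c\in G$ a short rational point. By Lemma~\ref{lem:flats}, $\delta=\den(L)$ divides the common denominator of $c$, so it is short. As $L$ is defined by the forms that vanish on $G$, the second fact yields a short point $a_0\in L\cap\frac1\delta\Z^n$. Write $c=a_0+\sum_i\gamma_ib_i$ in a short integer basis $(b_i)$ of the direction space, and round each $\gamma_i$ to a nearest multiple of $2^{-k}$. The resulting point $a$ lies in $L$. Every form that does not vanish on $G$ has absolute value at least $2^{-s^{O(1)}}$ at $c$, so some $k=s^{O(1)}$, $k\geq1$, ensures $a\in G$. Then $a$ is short and $2^k\delta a\in\Z^n$.

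Factor $2^k\delta$ into pairwise coprime prime powers $\pi_i$. By B\'ezout's identity and the second fact, $1/(2^k\delta)$ is a combination of the $1/\pi_i$ with short integer coefficients. Therefore
\begin{equation}\label{eq:anchor}
a=\sum\nolimits_i z_i/\pi_i
\end{equation}
with $s^{O(1)}$ terms, short $z_i\in\Z^n$, and short powers $\pi_i$ of primes in $P(R)\cup\{2\}$.

\emph{Step 2: Certificates.}
For a parameter $K$, a \emph{certificate} consists of integers $q\geq n+2$ and $\pi_1,\dots,\pi_K\geq2$ and vectors
\[
z_1,\dots,z_K,\ \ w_0,\dots,w_{n+1},\ \ w'_1,\dots,w'_n\in\Z^n,
\]
where all integers have absolute value below $2^K$. Define $a$ by \eqref{eq:anchor}, put $v_j=a+w_j/q$, and let $G$ and $F$ be the cells of $a$ and $v_0$. The certificate is \emph{valid} if

1.) $a$ and $v_0$ satisfy $\varphi$, and $F$ is a face of $G$,

2.) all $v_j$ lie in $\overline F$, and all $w'_j$ lie in the recession cone of $\overline F$.

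\noindent Validity can be checked in polynomial time by evaluating the forms and their linear parts. Consider the points
\begin{equation}\label{eq:point}
x=a+\sum_{j=0}^{n+1}t_jw_j+\sum_{j=1}^nt'_jw'_j,\qquad t_j,t'_j\geq0,
\end{equation}
under one of the two assumptions
\begin{align}
&q\textstyle\sum_jt_j<1,\label{eq:inner}\\
&q\textstyle\sum_jt_j=1\ \text{ and }\ t_0>0.\label{eq:outer}
\end{align}

For a valid certificate, all these points lie in $S_\varphi$. Indeed,
\[
a+\sum\nolimits_jt_jw_j=\Bigl(1-q\sum\nolimits_jt_j\Bigr)a+\sum\nolimits_jqt_jv_j.
\]
Under \eqref{eq:inner} this is a convex combination of points of $\overline G$ with positive weight on $a\in G$, so it lies in $G$. Under \eqref{eq:outer} it is a convex combination of points of $\overline F$ with positive weight on $v_0\in F$, so it lies in $F$. The $w'_j$ belong to the recession cones of both $\overline F$ and $\overline G$, so adding non-negative multiples of them changes the sign of no form.

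Conversely, let $x$ lie in a cell $F\subseteq S_\varphi$. Choose a maximal cell $G$ with face $F$, the point $a\in G$ from Step 1, and a short $v_0\in F$. As $F$ is relatively open, $x=\varepsilon v_0+(1-\varepsilon)x'$ for some $0<\varepsilon<1$ and $x'\in F$. By the first fact and Carath\'eodory's theorem, $x'$ is a convex combination of short points $v_1,\dots,v_{n+1}\in\overline F$ plus a non-negative combination of short integer recession vectors $w'_1,\dots,w'_n$. Choose a short $q\geq n+2$ for which all $w_j=q(v_j-a)$ are integral. Then $x$ has the form \eqref{eq:point} with \eqref{eq:outer}.

Fix $K=s^{O(1)}$ large enough for all these data, and pad \eqref{eq:anchor} with terms $0/2$. Let $\Pi$ be the set of all powers $p^j<2^K$ with $j\geq1$ and $p\in P(R)\cup\{2\}$. We have shown that every $x\in S_\varphi$ satisfies \eqref{eq:point} and \eqref{eq:outer} for a valid certificate with all $\pi_i\in\Pi$.

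\emph{Step 3: The condition $\varphi'$.}
Write certificates in two's complement, and take a Boolean circuit of size $s^{O(1)}$ that accepts exactly the valid ones. For each input and each gate of the circuit, $T$ gets a \emph{bit input} $g$, which stands for $1$ if $g\geq1$ and for $0$ if $g\leq-1$. (Truth values are also stored in the signs of unbounded inputs in \cite{myrisiotis}.) The other inputs are $u_0,\dots,u_{n+1}$, $u'_1,\dots,u'_n$ and $\eta_1,\dots,\eta_K$. The condition $\varphi'$ demands that

1.) every bit input satisfies $g\geq1\lor g\leq-1$, every gate has the correct value, and the circuit accepts,

2.) $u_0>0$, $0\leq u_j\leq\frac1{n+2}$ and $u'_j\geq0$ for all $j$,

3.) for each $i\leq K$ there is a $\pi\in\Pi$ such that $\eta_i=1/\pi$ and the bits of $\pi_i$ spell $\pi$.

\noindent This condition is propositional. Since $|\Pi|\leq K(1+|P(R)|)$, it has the claimed size.

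\emph{Step 4: The net $T$.}
Consider an input in $S_{\varphi'}$, and let $\mu\geq1$ be the least absolute value of a bit input. For $0\leq t\leq\mu$, the expression
\begin{equation}\label{eq:mult}
t-\ReLU(t-\ReLU(g))
\end{equation}
equals $t$ times the bit stored in $g$. So a fixed linear combination of such expressions multiplies $t$ by any one integer of the certificate. With $\sigma=\sum_ju_j\leq1$, the net computes $q\sigma$ in this way, and then
\begin{align*}
\lambda&=\ReLU(q\sigma-1),\qquad t_j=\ReLU(u_j-\lambda),\\
t'_j&=\ReLU\Bigl(u'_j-\sum\nolimits_g\ReLU(u'_j-|g|)\Bigr),
\end{align*}
where $g$ runs over the bit inputs. If $u'_j\leq\mu$, then $t'_j=u'_j$. Otherwise the sum is at least $u'_j-\mu$, so $t'_j\leq\mu$. Hence all $\eta_i$, $t_j$ and $t'_j$ lie in $[0,\mu]$, and by \eqref{eq:mult} the net can output
\[
\sum\nolimits_i\eta_iz_i+\sum\nolimits_jt_jw_j+\sum\nolimits_jt'_jw'_j,
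\]
which is the point \eqref{eq:point}. The five hidden layers compute, in this order, the values $\ReLU(\pm g)$, the terms needed for $q\sigma$ and $t'_j$, the values $\lambda$ and $t'_j$, the values $t_j$, and the terms of the final products. All values that have to be passed on are non-negative, so ReLU nodes can copy them.

If $\lambda=0$, then $t_j=u_j$ for all $j$, and \eqref{eq:inner} or \eqref{eq:outer} holds. If $\lambda>0$, then either all $t_j$ vanish, or one of them equals $u_j-\lambda$ and
\[
q\sum\nolimits_jt_j\leq q(\sigma-\lambda)=1+\lambda-q\lambda<1.
\]
In both cases \eqref{eq:inner} holds. By Step 2, $T(S_{\varphi'})\subseteq S_\varphi$.

For the reverse inclusion, take $x\in S_\varphi$ with the certificate and the coefficients $t_j\leq1/q$ and $t'_j$ from Step 2. Set $u_j=t_j$, $u'_j=t'_j$ and $\eta_i=1/\pi_i$, and give all bit inputs the correct sign and an absolute value of at least $\max\{1,t'_1,\dots,t'_n\}$. This input satisfies $\varphi'$, has $\lambda=0$, and is mapped to $x$.

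Finally, $T$ has size $s^{O(1)}$ and depends only on $n$, $K$ and the number of gates. After padding the circuits, one net serves all rules in $R$.
\end{proof}

For non-trivial rules, Theorems~\ref{thm:lower} and~\ref{thm:upper} determine the size of the smallest translation up to a factor $s^{O(1)}$. The primes are often easy to count.

\begin{corollary}\label{cor:cases}
Let $\varphi\Rightarrow\psi$ be an oblique rule of size $s$.

1.) If $S_\varphi$ lies in the closure of its interior, or if all forms in $\varphi$ are homogeneous, then a translation can be computed in polynomial time.

2.) If $\varphi$ is in disjunctive normal form, then there is a translation of size $s^{O(1)}$.

3.) If $\varphi$ uses $h$ hyperplanes and all its flats have codimension at most $c$, then there is a translation of size $s^{O(1)}\sum_{i\leq c}\binom hi$.
\end{corollary}

\begin{proof}
In 1.) every flat contains the origin, so there are no primes. In general, denominators of flats are short by Step 1 above, so each flat contributes $s^{O(1)}$ primes. In 2.) the set $S_\varphi$ is a union of at most $s$ convex sets. If $S_\varphi\cap O=L\cap O\neq\emptyset$, one of them meets $O$ in a subset of $L$ of dimension $\dim L$, and so has affine hull $L$. Thus there are at most $s$ flats. In 3.) every flat is an intersection of at most $c$ of the hyperplanes, by Lemma~\ref{lem:flats}.
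\end{proof}

For $h=nk$ hyperplanes in $\R^n$, part 3.) gives size $(ek)^ns^{O(1)}$. The bound $\Omega(k^n)$ of Theorem~\ref{thm:hard} is therefore the largest possible up to a factor $e^ns^{O(1)}$.

\section{Translation of conclusion parts}\label{sec:concl}

The net $U$ in Theorem~\ref{thm:upper} has one output node for every inequality in the conclusion parts. We now ask how few output nodes suffice when size is not restricted. Let $D(m,r)$ be the least number such that every set of $r$ oblique rules for networks with $m$ outputs has a translation with $m'\leq D(m,r)$, no matter how many inequalities the rules contain.

A non-zero value of a continuous function keeps its sign under small perturbations. Along a sequence of smaller and smaller perturbations, the signs of the outputs of $U$ thus behave like a write-once memory \cite{rivest}. An ordinary code for such a memory guarantees that the set of used positions grows when a write is appended. We need it to grow also when a write is inserted anywhere in the past. To achieve this we store values in the parities of counters, as is usual in codes for flash memories \cite{jiang}, and pack the counters along lines of a finite plane, as in the superimposed codes of Kautz and Singleton \cite{kautz}.

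\begin{lemma}\label{lem:code}
Let $b\geq2$ and $X=\{\kappa\in\N^b\mid\sum_c\kappa_c\leq b^2\}$, where $0\in\N$. There are a set $A$ with $|A|\leq37b^2$ and an injective map $f$ from $X$ to the subsets of $A$ such that $f(\kappa)\subseteq f(\kappa')$ whenever $\kappa\leq\kappa'$ componentwise.
\end{lemma}

\begin{proof}
Split each counter into $b$ blocks with values
\[
\kappa_{c,j}=\min\{b,\max\{0,\kappa_c-jb\}\},\qquad0\leq j<b.
\]
These are monotone in $\kappa$, and $\sum_j\kappa_{c,j}=\kappa_c$. Call a block \emph{active} if its value is positive. There are $\sum_c\lceil\kappa_c/b\rceil\leq2b$ active blocks.

By Bertrand's postulate there is a prime $p$ with $3b\leq p\leq6b$. Assign different lines of the plane $\mathbb F_p^2$ to the $b^2$ blocks, and order the points of the plane. Let $A$ consist of the blocks and the points. A point is \emph{shared} if it lies on the lines of at least two active blocks. It is \emph{private} to an active block if it lies on its line and is not shared. Two lines have at most one common point, so an active block has at least $p-2b\geq b$ private points. Let $f(\kappa)$ consist of the active blocks, all shared points, and the first $\kappa_{c,j}$ private points of each active block $(c,j)$.

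From $f(\kappa)$ we can read off the active blocks, hence their private points, and hence their values. So $f$ is injective. When $\kappa$ grows to $\kappa'$, active blocks stay active and shared points stay shared. A point that was among the first $\kappa_{c,j}$ private points of $(c,j)$ either becomes shared or stays private. In the second case it is among the first $\kappa_{c,j}\leq\kappa'_{c,j}$ private points afterwards, because this block gains no private points. In both cases it belongs to $f(\kappa')$.
\end{proof}

\begin{theorem}\label{thm:outputs}
For $m\geq2$ and $r\geq1$,
\[
D(m,r)=\Theta\Bigl(m+\frac{rm}{\log m}\Bigr)
\]
with absolute implied constants. The lower bound holds even if $U$ may be any continuous map.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Put $t=\lfloor m/2\rfloor$ and consider the pairs $(y_{2j-1},y_{2j})$, $j\leq t$, of a point $y\in\R^m$. If the last non-zero pair exists and is a positive multiple of $(1,c)$ with $c\in\{0,\dots,2^r-1\}$, give $y$ the label $c$. Give all other points the label $0$. Let $\psi_i(y)$ say that the $i$-th binary digit of the label is $1$. This is an oblique condition, and with a conditional part that is always true it forms a non-trivial rule. Consider a translation of these $r$ rules in which $U$ is continuous.

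Let $\sigma(y)\in\{-,0,+\}^{m'}$ be the sign vector of $U(y)-U(0)$. There are only finitely many thresholds. So on some open neighbourhood $O$ of $0$, the vector $\sigma(y)$ determines how each coordinate of $U(y)$ compares with each threshold. By Lemma~\ref{lem:nec}, it determines the label of every rational $y\in O$.

Given labels $c_1,\dots,c_t$, start with $y^0=0$ and put
\[
y^j=y^{j-1}+\varepsilon_j(e_{2j-1}+c_je_{2j}),
\]
where the $e_i$ are the unit vectors. Choose the rational number $\varepsilon_j>0$ so small that $y^j\in O$ and all non-zero entries of $\sigma(y^{j-1})$ persist in $\sigma(y^j)$. The point $y^j$ has label $c_j$, so the sequence $\sigma(y^1),\dots,\sigma(y^t)$ determines $c_1,\dots,c_t$. In this sequence each coordinate either stays zero or takes one of two signs from some step on, which leaves $2t+1$ possibilities. Hence
\[
2^{rt}\leq(2t+1)^{m'}.
\]
Moreover, for the labels $1,0,1,0,\dots$ the sign vector changes in every step, so $m'\geq t$. Together this gives $m'\geq\max\{t,\ rt/\log_2(2t+1)\}$.

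\emph{Upper bound.} Theorem~\ref{thm:upper} provides $T$ and the new conditional parts. Let $b=\lceil\sqrt{2m+2}\,\rceil$, and divide the rules into $\lceil r/\lfloor\log_2b\rfloor\rceil$ groups of at most $\lfloor\log_2b\rfloor$ rules. It suffices to achieve the second equality of \eqref{eq:exact} for one group with $37b^2=O(m)$ output nodes.

Take the forms $\ell_i$ of its conclusion parts together with the constant form $1$. The truth values of the conclusion parts on a cell $F$ can be recorded by a label $c(F)\in\{1,\dots,b\}$. Let $F_i\in\{-1,0,1\}$ be the sign of $\ell_i$ on $F$, and define
\[
\lambda_F(y)=\ReLU\Bigl(\min_{F_i\neq0}F_i\ell_i(y)-\max_{F_i=0}|\ell_i(y)|\Bigr),
\]
where an empty maximum is $0$. Put $C(y)=\{F\mid\lambda_F(y)>0\}$. The cell of $y$ belongs to $C(y)$. If $F\in C(y)$, then the forms that do not vanish on $F$ have the same signs at $y$ as on $F$, and at $y$ they are larger in absolute value than all other forms. Any two sets of forms with the latter property are nested. Thus $C(y)$ is a chain in the face order, and its top element is the cell of $y$.

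For a non-empty chain $C$ of cells define $\kappa(C)\in\N^b$ as follows. Start with $\kappa=0$, go through the cells $F\in C$ by increasing dimension, and each time apply
\[
\kappa\mapsto2\lceil\kappa/2\rceil+e_{c(F)},
\]
with componentwise rounding. After this step the entry $c(F)$ is the only odd one. So $\kappa(C)$ determines the label of the top cell, and every step raises the sum of the entries by at most $2$. Since $|C|\leq m+1$, we get $\kappa(C)\in X$. Each step is a monotone map that decreases no entry, so $C\subseteq C'$ implies $\kappa(C)\leq\kappa(C')$.

With $A$ and $f$ from Lemma~\ref{lem:code}, introduce for each $a\in A$ the output
\[
U_a(y)=\sum_{C:\ a\in f(\kappa(C))}\ \min_{F\in C}\lambda_F(y),
\]
where $C$ runs over non-empty chains. It is computed by a ReLU-net. It is positive if and only if $a\in f(\kappa(C))$ for some non-empty $C\subseteq C(y)$, which by monotonicity means $a\in f(\kappa(C(y)))$. As $f$ is injective, the set of positive outputs determines $\kappa(C(y))$, and with it the label of the cell of $y$. Every conclusion part of the group is therefore equivalent to a Boolean combination of the conditions $U_a(y)>0$.
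\end{proof}

\section{Conclusion and Further Questions}

For exact translations by layers before and after the network, the second question of \cite{wurm} now has a full answer as far as size is concerned. Affine layers need exponential size for a single polytope. ReLU layers achieve polynomial size on a family of non-trivial rules precisely when it has polynomially many primes. This covers all input conditions that are everywhere full-dimensional or in disjunctive normal form, but it fails for a conjunction of $n$ disjunctions of two equations each. We leave the following problems open.

1.) Theorem~\ref{thm:hard} bounds the number of bits at every depth, but its bound on nodes and thresholds is superpolynomial only at depth $o(n/\log n)$. Do polynomially many of them suffice when neither depth nor precision is restricted?

2.) The condition $\varphi'$ in Theorem~\ref{thm:upper} encodes a Boolean circuit. For which rules can it be a single box, at polynomial cost?

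3.) The net $U$ in Theorem~\ref{thm:outputs} may be exponentially large. Can the same number of output nodes be reached with $U$ and the new conclusion parts of polynomial size?

\end{document}
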